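\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf Almost-Linear Time for Multi-Population Wardrop Equilibrium with Robustly Monotone Polynomial Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask when a Wardrop equilibrium of several populations can be computed about as fast as a single minimum-cost flow. We consider $P$ populations on a directed graph with $n$ edges. The costs on each edge are polynomials of degree at most $d$ in the flows on that edge. Suppose that they stay monotone when each population's cost is multiplied by any factor in $[1-\eta,1+\eta]$. For fixed $P$, $d$ and $\eta>0$, we compute an equilibrium to accuracy $\varepsilon$ in deterministic time $n^{1+o(1)}\log^{O(1)}(U/\varepsilon)$, where $U$ bounds the data. The costs need not have a potential, and their slopes may vanish. The method is a restarted discrete Hessian Riemannian flow whose metric is built from the costs. We also prove a converse for cost models generated by finitely many linear or homogeneous polynomial road types with positive own slopes. Either the populations can be weighted so that our hypothesis holds, or computing equilibria to high accuracy is at least as hard as sparse linear programming, up to polylogarithmic factors.
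\end{abstract}

\section{Introduction}

A road network is shared by cars, trucks and buses, and each driver looks for a route that is cheap for that kind of vehicle. Wardrop's first principle \cite{Wardrop} describes the outcome: every route in use is a cheapest one. With one population, the equilibrium minimizes a separable convex function \cite{Beckmann}, and it can be found to high accuracy in time almost linear in the size of the network \cite{CKLPGS,BCKLPGSS}. With several populations, trucks may delay cars more than cars delay trucks. In general there is then no such function, and the equilibrium solves a variational inequality \cite{Dafermos}.

Bakaryan, Aoun, de Lima Ribeiro, Hovakimyan and Gomes \cite{Source} ask for an efficient solver for this problem. For strictly monotone costs, they propose a Hessian Riemannian flow (HRF) \cite{ABB} in which each population moves on its own subgraph. Their convergence statement is asymptotic and gives no bound on the work. We ask how far such a population-wise method can go, and for which costs several populations are essentially no more expensive than one.

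In the literature, the standard hypothesis is monotonicity after weighting the populations, which goes back to Rosen \cite{Rosen}. Without some hypothesis, even affine costs give a PPAD-complete problem \cite{KW}. The Gauss--Seidel method is guaranteed to converge when interactions are weak \cite{MM}. Projection methods converge at a rate set by a global condition number \cite{Dafermos}, and their Bregman versions need one convex function that is comparable to the costs everywhere \cite{CST}. Polynomial algorithms are known for affine costs with fixed numbers of vertices and populations \cite{MP}, and for monotone problems through the ellipsoid method \cite{Luthi}. When all populations share one affine congestion term on each edge, there is a strongly polynomial algorithm \cite{CLM}. These bounds are far from linear.

The closest fast algorithms concern minimization problems. Chen and Ye \cite{CY} solve multicommodity $\ell_{q,p}$-norm flow problems to high accuracy in almost-linear time, using iterative refinement \cite{AKPS}. Chen, Graur and Sidford \cite{CGS} treat composite versions and obtain approximate multicommodity flows on directed graphs. Iterative refinement measures progress by the objective, which an asymmetric equilibrium lacks. On the negative side, Ding, Kyng and Zhang \cite{DKZ}, building on Itai \cite{Itai}, show that two-commodity flow is as hard as linear programming; see also \cite{KZ}. To our knowledge, no almost-linear bound was known for nonlinear costs without a potential or a global condition number, and the boundary between the fast and the hard cost models was not known.

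Our contributions are the following.
\begin{itemize}
\item For polynomial edge costs that are monotone for an open set of population weights, we give a discrete HRF that halves its error in a number of steps independent of the network, the inflows and the coefficients (Theorem~\ref{thm:rate}). For fixed $P$, $d$ and margin $\eta$, this gives a high-accuracy solver in almost-linear time (Theorem~\ref{thm:time}).
\item We classify all finite families of homogeneous polynomial road types with positive own slopes. Each family either falls under this solver or is at least as hard as sparse linear programming (Theorem~\ref{thm:dich}). For affine costs, the dividing line is exactly the strict monotonicity assumed in \cite{Source}, up to population weights.
\item For such families that are nonnegative and merely monotone, we find an equilibrium up to a factor $1+\alpha$ in almost-linear time, with polynomial dependence on $1/\alpha$ (Theorem~\ref{thm:approx}).
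\end{itemize}

Section~\ref{sec:single} treats one population, and Section~\ref{sec:multi} introduces the multi-population model. Section~\ref{sec:solver} presents the solver. Section~\ref{sec:class} proves the classification, Section~\ref{sec:apps} applies it to three scenarios, and Section~\ref{sec:concl} concludes.

\section{Single-Population Wardrop Model}\label{sec:single}

The model consists of the following data.
\begin{itemize}
\item A directed graph has edges $k=1,\dots,n$ and no isolated vertices. Its Kirchhoff matrix $K$ has entry $1$ at the tail of an edge and $-1$ at its head.
\item A vector $B$ gives the net inflow at each vertex, and a vector $u\ge0$ bounds the flows. The admissible set $\A=\{x: Kx=B,\ 0\le x\le u\}$ is assumed nonempty.
\item Edge $k$ has a nondecreasing cost $\psi_k'(x_k)$. The equilibria are the minimizers of $\sum_k\psi_k(x_k)$ on $\A$.
\end{itemize}
The model of \cite{Source} has free exits and no bounds. To recover it, merge the exits into one vertex, and set $u_k$ equal to the total inflow, or to $0$ on a closed edge. For nonnegative costs these bounds do not affect the equilibrium condition, since some cheapest flow has no cycles.

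We use the following result as a black box.

\begin{theorem}[\cite{BCKLPGSS}]\label{thm:mcf}
In a directed graph with $n$ edges and integer inflows, capacities and linear costs of at most $\ell$ bits, an integer minimum-cost flow can be computed deterministically in time $n^{1+o(1)}\ell^{O(1)}$.
\end{theorem}

Convex costs are treated in \cite{CKLPGS}. We need exactly feasible iterates of controlled bit length, so we include a direct reduction in the spirit of \cite{HS,AKPS}.

\begin{lemma}\label{lem:single}
Let $B$ and $u$ be integer multiples of $\delta$, with $u\le U$. Let each $\psi_k$ be $C^2$, with $0\le\psi_k''\le\Lambda$ on $[0,u_k]$. Suppose that $n,U/\delta\le2^\ell$, and that the values of the $\psi_k$ at multiples of $\delta$ are $\ell$-bit integers up to a common factor. Then one can find $y\in\A\cap\delta\mathbb Z^n$ with
\[
\sum_k\psi_k'(y_k)(y_k-y_k')\le n^2U\Lambda\delta\qquad\text{for all }y'\in\A,
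\]
using $O(n\ell^2)$ evaluations and $O(\ell)$ minimum-cost flows with $O(n\ell)$ edges and $O(\ell)$-bit data.
\end{lemma}

\begin{proof}
Measure flows in units of $\delta$, and start from any integer $y\in\A$. Put $\varphi_k(t)=\psi_k(y_k+t)-\psi_k(y_k)$. Let $\tilde\varphi_k\ge\varphi_k$ be its piecewise linear interpolant at those of the points $0,\pm1,\pm2,\pm4,\dots$ that lie in $[-y_k,u_k-y_k]$. For an integer $t\ge1$ in this interval, choose a power of two $p\in[t/2,t]$ with $p\ge1$. By convexity,
\[
\tilde\varphi_k(t/2)\le \tfrac{t}{2p}\varphi_k(p)\le\tfrac12\varphi_k(t).
\]
The same bound holds for $t\le0$.

Minimizing $\sum_k\tilde\varphi_k$ over circulations is a minimum-cost flow problem, with one edge for each piece and dyadic slopes. Half of the step from $y$ to a best integer flow is a competitor. Hence adding an integer solution to $y$ at least halves the excess of the objective over its integer minimum. After $O(\ell)$ rounds the excess is zero.

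Return to the original units. Write $y'-y$ as a sign-consistent sum of at most $n$ cycles $g\in\{0,\pm1\}^n$ with weights at most $U$. Each $y+\delta g$ is admissible and is no better than $y$. Taylor's formula gives $\sum_k\psi_k'(y_k)g_k\ge-n\Lambda\delta$, and summing proves the claim.
\end{proof}

\section{Multi-Population Wardrop Model}\label{sec:multi}

Now $P$ populations share the graph.
\begin{itemize}
\item Population $r$ has its own net inflows $B^r$, bounds $u^r$ and admissible set $\A^r$. From now on, $\A=\A^1\times\dots\times\A^P$.
\item The flows on edge $k$ form a vector $x_k=(x_k^1,\dots,x_k^P)$. The costs on this edge are $c_k(x_k)\in\R^P$, where $c_k$ is a polynomial map of degree at most $d$, and $d\ge1$. We write $c(x)=(c_k(x_k))_k$.
\item All inflows, bounds and coefficients are integer multiples of $1/U$ of absolute value at most $U$, for an integer $U\ge2$.
\end{itemize}

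\begin{definition}
The gap of $x\in\A$ is $\Gap(x)=\max_{y\in\A}\langle c(x),x-y\rangle$. A Wardrop equilibrium is a flow with gap zero.
\end{definition}

The gap is the total cost paid in excess of the cheapest admissible routing at the current costs. It is a sum of nonnegative terms, one for each population. An equilibrium exists because $c$ is continuous and $\A$ is compact and convex.

\begin{definition}
Let $0<\eta\le1$. A map $f:\R_+^P\to\R^P$ is $\eta$-monotone if, for all $x,y\in\R_+^P$,
\begin{equation}\label{eq:eta}
\langle f(x)-f(y),x-y\rangle\ge\eta\sum_r|f_r(x)-f_r(y)|\,|x_r-y_r|.
\end{equation}
The costs are robustly monotone with margin $\eta$ if every $c_k$ is $\eta$-monotone.
\end{definition}

Condition \eqref{eq:eta} says precisely that $\diag(w)f$ is monotone for every $w\in[1-\eta,1+\eta]^P$. In other words, monotonicity survives a small change in each population's unit of cost. The condition is preserved by nonnegative combinations and holds for constant maps. Every strictly monotone affine map satisfies it for some $\eta$.

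\section{Multi-Population Wardrop Solver}\label{sec:solver}

We first compare the coupled costs with a function that separates over edges and populations. We then use this function in place of the entropy of \cite{Source}.

\subsection{Problem Reformulation}

Let $e_r$ be the $r$-th unit vector. For a polynomial map $f$ and a base point $x$, expand $f_r(x+te_r)=f_r(x)+\sum_{j=1}^da_{r,j}(x)t^j$ and set
\begin{equation}\label{eq:rho}
\rho_x(h)=\sum_{r=1}^P\sum_{j=1}^d|a_{r,j}(x)|\,|h_r|^{j+1}.
\end{equation}
This function records only how each population delays itself. The next lemma shows that it controls all interactions, at every scale.

\begin{lemma}\label{lem:compare}
Let $f$ be an $\eta$-monotone polynomial map of degree at most $d$. Let $x\ge0$ and $L\ge(64P/\eta)^{3d+6}$. Then
\begin{align}
\rho_x(h)&\le L\,\langle f(x+h)-f(x),h\rangle&&\text{if }x+h\ge0,\label{eq:lower}\\
|\langle f(x+h)-f(x),g\rangle|&\le L\,(\rho_x(h)+\rho_x(g))&&\text{for all }g,h\in\R^P.\label{eq:upper}
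\end{align}
\end{lemma}

\begin{proof}
We use three classical inequalities for a real polynomial $q$ of degree at most $d$ \cite{Rivlin}.
\begin{itemize}
\item If $|q|\le1$ on $[-1,1]$ and $R\ge1$, then $|q|\le(2R)^d$ on $[-R,R]$.
\item If $|q|\le1$ on $[-1,1]$, then $|q'|\le d^2$ there.
\item If $|q|\le1$ on $[0,1]$, then the absolute values of its coefficients sum to at most $6^d$.
\end{itemize}
Given $H$ with $x+H\ge0$, define
\[
F(z)=\diag(H)\big(f(x+\diag(H)z)-f(x)\big),\qquad\|F\|=\max_{z\in[-1,1]^P}\|F(z)\|_1.
\]
Then $F(0)=0$, and $F$ satisfies \eqref{eq:eta} on $[0,1]^P$.

\emph{Step 1: the diagonal controls the cube.} Let $0<\sigma\le1$, $p=\sigma\one$ and $I=\langle F(p),p\rangle$. We claim that
\begin{equation}\label{eq:diag}
\|F\|\le\big(32/(\eta\sigma)\big)^{d+2}I.
\end{equation}
Applying \eqref{eq:eta} to $p$ and $0$ gives $\sigma\|F(p)\|_1\le I/\eta$. Let $\|z-p/2\|_\infty\le\eta\sigma/8$. Comparing $z$ with $0$ and with $p$, we get
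\[
\langle F(z),z\rangle\ge\tfrac38\eta\sigma\|F(z)\|_1,\qquad
\langle F(z),z-p\rangle\ge\langle F(p),z-p\rangle\ge-I/\eta.
\]
The two left sides add up to $\langle F(z),2z-p\rangle\le\frac14\eta\sigma\|F(z)\|_1$. Hence $\|F(z)\|_1\le8I/(\eta^2\sigma)$. Now apply the first polynomial inequality, with $R=16/(\eta\sigma)$, to each sum $\sum_r\pm F_r$ along lines through $p/2$. This proves \eqref{eq:diag}.

\emph{Step 2: proof of \eqref{eq:lower}.} Take $H=h$. Then $\rho_x(h)$ is the sum of the absolute coefficients of the polynomials $t\mapsto F_r(te_r)$, so $\rho_x(h)\le6^dP\|F\|$. Use \eqref{eq:diag} with $\sigma=1$, where $I=\langle f(x+h)-f(x),h\rangle$.

\emph{Step 3: proof of \eqref{eq:upper}.} Take $H_r=\max(|g_r|,|h_r|)$ and $\rho=\rho_x(H)\le\rho_x(g)+\rho_x(h)$. The left side of \eqref{eq:upper} is at most $\|F\|$, so it suffices to prove $\|F\|\le L\rho$.

Let $J$ be the Jacobian of $F$ at a point of $[0,1]^P$. Condition \eqref{eq:eta} gives $v^TJv\ge\eta\sum_s|v_s(Jv)_s|$ for all $v$. Adding the cases $v=e_r\pm te_s$ gives $J_{rr}+t^2J_{ss}\ge\eta t|J_{sr}|$ for all $t>0$ and $s\ne r$. Hence
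\[
|J_{sr}|\le(2/\eta)\sqrt{J_{rr}J_{ss}},
\]
which also holds for $s=r$. On the segment from $0$ to $e_r$, we have $J_{rr}\le d\rho$ and $J_{ss}\le d^2\|F\|$. Integrating along it,
\[
\|F(e_r)\|_\infty\le\mu:=(2/\eta)\sqrt{d^3\rho\|F\|}.
\]
Put $p=\one/(2P)$. Monotonicity gives $\langle F(p),e_r-p\rangle\le\langle F(e_r),e_r-p\rangle\le2\mu$. The mean of the vectors $e_r-p$ is $p$, so $\langle F(p),p\rangle\le2\mu$. By \eqref{eq:diag}, $\|F\|\le2\mu(64P/\eta)^{d+2}$. Therefore
\[
\|F\|\le16d^3\eta^{-2}(64P/\eta)^{2d+4}\rho\le L\rho.\qedhere
\]
\end{proof}

Step 1 is a coordinatewise relative of Kovalev's theorem that quantitatively monotone maps are quasisymmetric \cite{Kovalev}.

For $x\in\A$, let $\rho_x$ now denote the sum of \eqref{eq:rho} over all edges, with $f=c_k$ and base point $x_k$. For robustly monotone costs, \eqref{eq:lower} and \eqref{eq:upper} add up over the edges. They therefore hold for $c$ with the same $L$. This is why the rate below does not depend on the network.

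\subsection{Approach}

Let $L$ be the least power of two allowed in Lemma~\ref{lem:compare}, and set
\[
\nu=\frac1{64L^3},\qquad\theta=\frac{\nu}{4^dL},\qquad\gamma=\frac{\theta^d}{2^{d+1}L},\qquad T=\frac1{4\gamma\nu}.
\]
All of these are powers of two, and $T=(2P/\eta)^{O(d^2)}$.

A \emph{stage} starts from $x\in\A$ and freezes $\rho=\rho_x$. Its Bregman divergence is
\[
D(y,z)=\rho(y-x)-\rho(z-x)-\langle\nabla\rho(z-x),y-z\rangle.
\]
Put $y_0=x$. For $t=0,\dots,T-1$, let $y_{t+1}$ minimize $\gamma\langle c(y_t),y\rangle+D(y,y_t)$ over $\A$. We allow an error $\zeta\ge0$, in the sense that $y_{t+1}\in\A$ and
\begin{equation}\label{eq:step}
\langle\gamma c(y_t)+\nabla\rho(y_{t+1}-x)-\nabla\rho(y_t-x),\,y_{t+1}-y\rangle\le\zeta\qquad\text{for all }y\in\A.
\end{equation}
The stage returns $x^+=\frac1T\sum_{t<T}y_t$.

This is a mirror descent step \cite{NY}, that is, a discretization of the HRF with metric $\nabla^2\rho$. It splits into $P$ independent single-population equilibrium problems. Lemma~\ref{lem:compare} compares $\rho_x$ with the costs only for increments measured from $x$, so each stage rebuilds the metric.

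Fix any equilibrium $x^*$. For $y\in\A$, define
\[
\chi(y)=\langle c(x^*),y-x^*\rangle\ge0,\qquad\Phi(y)=\rho_{x^*}(y-x^*)+\chi(y).
\]
The convex function $\Phi$ is used only in the analysis.

\begin{theorem}\label{thm:rate}
Let the costs be polynomial of degree at most $d$ and robustly monotone with margin $\eta$. Then every stage satisfies $\Phi(x^+)\le\frac12\Phi(x)+T\zeta$.
\end{theorem}

\begin{proof}
The function $\rho$ is a nonnegative combination of powers $|t|^{j+1}$ with $1\le j\le d$. Consequently,
\begin{equation}\label{eq:powers}
\rho(g/\theta)\le\theta^{-d-1}\rho(g),\quad\rho(g+h)\le2^d(\rho(g)+\rho(h)),\quad D(y,z)\ge2^{-d}\rho(y-z).
\end{equation}
For the last inequality, note that $|t|^j\operatorname{sgn}t$ grows by at least $2^{1-j}s^j$ over any interval of length $s$, and integrate.

Put $\En(y)=\langle c(y)-c(x^*),y-x^*\rangle\ge0$ and $D_t=D(x^*,y_t)$. By \eqref{eq:lower} at $x$ and \eqref{eq:upper} at $x^*$,
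\begin{equation}\label{eq:D0}
D_0=\rho(x^*-x)\le L\En(x)\le2L^2\Phi(x).
\end{equation}
Take $y=x^*$ in \eqref{eq:step}. The three-point identity for $D$ gives
\[
D_{t+1}\le D_t-D(y_{t+1},y_t)+\gamma\langle c(y_t),x^*-y_{t+1}\rangle+\zeta.
\]
With $g=y_t-y_{t+1}$, we have
\[
\langle c(y_t),x^*-y_{t+1}\rangle=-\En(y_t)-\chi(y_{t+1})+\langle c(y_t)-c(x^*),g\rangle.
\]
Apply \eqref{eq:upper} at $x$ with the test vector $g/\theta$, once for $h=y_t-x$ and once for $h=x^*-x$. Using \eqref{eq:powers},
\begin{align*}
\langle c(y_t)-c(x^*),g\rangle&\le\theta L\big(\rho(y_t-x)+D_0\big)+2L\theta^{-d}\rho(g)\\
&\le\nu(D_t+D_0)+\gamma^{-1}D(y_{t+1},y_t).
\end{align*}
The second line uses $\rho(y_t-x)\le4^dD_t+2^dD_0$. Altogether,
\begin{equation}\label{eq:rec}
D_{t+1}+\gamma\big(\En(y_t)+\chi(y_{t+1})\big)\le D_t+\gamma\nu(D_t+D_0)+\zeta.
\end{equation}
Let $\bar D=D_0+T\zeta$. Since $T\gamma\nu=\frac14$, summing \eqref{eq:rec} shows by induction that $D_t\le2\bar D$ for $t\le T$. The same sum then gives
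\[
\frac1T\sum_{t<T}\big(\En(y_t)+\chi(y_{t+1})\big)\le\frac{2\bar D}{\gamma T}=8\nu\bar D.
\]
By \eqref{eq:lower} at $x^*$, we have $\Phi\le L\En+\chi$. Convexity of $\Phi$ and \eqref{eq:D0} now yield
\[
\Phi(x^+)\le8\nu L\bar D+\frac{\chi(x)}T\le\Big(16\nu L^3+\frac1T\Big)\Phi(x)+T\zeta\le\tfrac12\Phi(x)+T\zeta.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:time}
Let the costs be polynomial of degree at most $d$ and robustly monotone with a given margin $\eta$. For $0<\varepsilon<1$, a flow $x\in\A$ with $\Gap(x)\le\varepsilon$ can be computed deterministically in time
\[
(2P/\eta)^{O(d^2)}\;n^{1+o(1)}\log^{O(1)}(U/\varepsilon).
\]
If no function $t\mapsto c_k^r(te_r)$ is constant, then the equilibrium $x^*$ is unique, and $\|x-x^*\|_\infty\le\varepsilon$ can be achieved within the same bound.
\end{theorem}

\begin{proof}
There is $\Lambda=(nPU)^{O(d)}$ that bounds $\Phi(y)$, $\rho_x(y-y')$ and $\rho_x(x)$ for all $x,y,y'\in\A$. We can also let it bound the second derivatives of $\rho_x$ on $[-U,U]^{nP}$.

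Apply \eqref{eq:upper} at $x^*$ with $g=\sigma(x-y)$, where $0<\sigma\le1$. Since $\rho_{x^*}(g)\le\sigma^2\Lambda$,
\[
\langle c(x),x-y\rangle=\chi(x)-\chi(y)+\langle c(x)-c(x^*),x-y\rangle\le\Phi(x)+L\big(\Phi(x)/\sigma+\sigma\Lambda\big).
\]
Optimizing over $\sigma$ gives $\Gap(x)\le3L\sqrt{\Lambda\Phi(x)}$.

For the second statement, consider one edge, and write $f=c_k$ and $z=x_k^*$. For $t\ge1$, Lemma~\ref{lem:compare} and \eqref{eq:powers} give
\[
t^2/U\le\rho_0(te_r)\le L\langle f(te_r)-f(0),te_r\rangle\le2^{d+1}L^2\big(\rho_z(te_r)+\Lambda\big).
\]
Choosing $t^2=2^{d+1}L^2U(\Lambda+1)$, we get $\rho_z(te_r)\ge1$, and hence $\rho_z(\varepsilon e_r)\ge(\varepsilon/t)^{d+1}$. Thus $\Phi(x)<(\varepsilon/t)^{d+1}$ implies $\|x-x^*\|_\infty\le\varepsilon$. Any equilibrium $y$ has $\En(y)=0$, so $\rho_{x^*}(y-x^*)=0$ and $y=x^*$.

In both cases it suffices to reach $\Phi\le\varepsilon_0$, where $\log(1/\varepsilon_0)=O(d\log(LU\Lambda/\varepsilon))$. Choose $\delta=2^{-a}/U$, with $a\ge0$ the least integer for which $\zeta=Pn^2U\Lambda\delta\le\varepsilon_0/(4T)$. Start from an admissible flow on the grid of mesh $\delta$. In stage $i=0,1,\dots$, solve each step with Lemma~\ref{lem:single} on the grid of mesh $\delta T^{-i}$. Then \eqref{eq:step} holds, and the average lies on the next grid.

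By Theorem~\ref{thm:rate}, $\lceil\log_2(2\Lambda/\varepsilon_0)\rceil$ stages suffice. Each makes $PT$ calls to Lemma~\ref{lem:single}. The bit lengths are polynomial in $d$, $\log T$ and $\log(nU/\varepsilon)$. Theorem~\ref{thm:mcf} gives the stated time.
\end{proof}

\section{Classification of Cost Models}\label{sec:class}

A traffic model usually fixes a few congestion laws and lets lengths and free-flow costs vary from edge to edge. We now decide which such models fall under Theorem~\ref{thm:time}, and show that the others are hard.

Let $\Sigma=\{\xi\in\R_+^P:\sum_r\xi_r=1\}$. A \emph{road type} is a homogeneous polynomial map $\tau:\R^P\to\R^P$ with rational coefficients and positive own slopes, meaning that $\partial_r\tau_r>0$ on $\Sigma$ for all $r$. Let $\T$ be a finite set of road types, possibly of different degrees. In a \emph{$\T$-instance},
\[
c_k=b_k+\sum_{\tau\in\T}\lambda_{k,\tau}\,\tau,\qquad b_k\in\R^P,\quad\lambda_{k,\tau}\ge0.
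\]

\begin{definition}
A set $\J$ of matrices is definite if there is $w>0$ such that $v^T\diag(w)Jv>0$ for all $J\in\J$ and $v\ne0$. The family $\T$ is definite if its set of Jacobians $\{\tau'(\xi):\tau\in\T,\ \xi\in\Sigma\}$ is definite.
\end{definition}

For linear types, this means that one choice of weights makes all types strictly monotone. Our benchmark for hardness is the following problem.

\begin{problem}[Sparse linear programming]\label{prob:lp}
We are given $0<\varepsilon<1$ and an integer system $Az=a$ with $N$ nonzero entries, each of absolute value at most $W\ge2$. The system has a solution with all coordinates in $[0,1]$. Find $z$ with coordinates in $[0,1]$ and $\|Az-a\|_\infty\le\varepsilon$.
\end{problem}

Linear programs with bounded variables reduce to this form by scaling, slack variables and bisection on the objective. To our knowledge, no almost-linear algorithm is known even for general sparse linear equations.

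\begin{theorem}\label{thm:dich}
Fix a finite set $\T$ of road types. All constants below may depend on $\T$.
\begin{enumerate}
\item[(a)] If $\T$ is definite, then a flow with gap at most $\varepsilon$ can be computed for every $\T$-instance in time $n^{1+o(1)}\log^{O(1)}(U/\varepsilon)$.
\item[(b)] Otherwise, Problem~\ref{prob:lp} reduces in time $N\log^{O(1)}(NW/\varepsilon)$ to finding a flow with gap at most $\varepsilon'$ in one $\T$-instance. Here $n=O(N\log W)$, and $U$ and $1/\varepsilon'$ are at most $(NW/\varepsilon)^{O(1)}$. The graph is acyclic, $b_k\ge0$, and the bounds $u$ serve only to close edges to populations.
\end{enumerate}
\end{theorem}

For (b), we build a small network in which two populations are forced to carry proportional flows, at no cost. Linear equations are then encoded as in \cite{Itai,DKZ}. The difficulty is that no single road need behave in this way.

\subsection{A Balanced Set of Roads}

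Suppose that $\T$ is not definite. Choose a minimal set of populations for which the principal submatrices of the Jacobians are not definite, and let $\J$ be this compact set of submatrices. The other populations will carry fixed flows, and we ignore them for now. The next lemma adapts the theorem of the alternative in \cite{BBP}.

\begin{lemma}\label{lem:balance}
There are $\mu\ge0$, $w>0$, finitely many matrices $M_l=J_l+\mu I$ with $J_l\in\J$, and vectors $p_l\ne0$, such that $v^T\diag(w)M_lv\ge0$ for all $v$ and $l$, and
\begin{equation}\label{eq:balance}
\sum_lp_l^rq_l^r=0\quad\text{for every }r,\qquad\text{where }q_l=M_lp_l.
\end{equation}
These data, and the points of $\Sigma$ defining the $J_l$, can be chosen algebraic.
\end{lemma}

\begin{proof}
The set of $s\ge0$ for which $\J+sI$ is definite is relatively open. It contains all large $s$ and does not contain $0$. Let $\mu$ be its infimum. Then $\J+\mu I$ is not definite. A limit of normalized weights gives $w\ge0$, $w\ne0$, with $v^T\diag(w)(J+\mu I)v\ge0$ for all $v$ and all $J\in\J$.

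Suppose that $S=\{r:w_r>0\}$ is not the whole set of populations. Nonnegativity of these forms forces $J_{rs}=0$ for $r\in S$ and $s\notin S$. By minimality, the two diagonal blocks are definite, with weights $w'$ on $S$ and $w''$ off $S$. The weights $(w',\sigma w'')$ then make $\J$ definite for small $\sigma>0$, a contradiction. So $w>0$.

The vectors $\big(v_r((J+\mu I)v)_r\big)_r$, with $J\in\J$ and $|v|=1$, form a compact set. If its convex hull missed $0$, some vector would have positive inner product with all of them. Taking $v=e_r$ shows that this vector is positive, so $\J+\mu I$ would be definite. Hence a finite convex combination vanishes. Absorbing its coefficients into the vectors $v$ gives \eqref{eq:balance}.

The number $\mu$ is defined by a first-order formula over the reals with rational coefficients, so it is algebraic. The remaining conditions have a real solution, and hence an algebraic one, by the Tarski--Seidenberg theorem.
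\end{proof}

\subsection{Coupling Two Populations}

A \emph{device} is a finite set of roads $k$, each with a matrix $\lambda_kM_{l(k)}$ and an algebraic length $\lambda_k>0$. In addition, each population has its own directed graph, loops allowed, whose edges are some of these roads. A \emph{coordinate} is a pair $(k,r)$ such that road $k$ belongs to the graph of $r$.

Let $Z$ be the space of vectors $h$ such that each $h^r$ is a signed circulation in the graph of $r$, extended by zero to the other roads. Put
\[
Q(g,h)=\sum_k\lambda_k\,g_k^T\diag(w)M_{l(k)}h_k.
\]
A \emph{mode} is a vector $m\in Z$ with $Q(g,m)=0$ for all $g\in Z$. The symmetric part of $Q$ is positive semidefinite, and a mode has $Q(m,m)=0$. Therefore a mode also satisfies
\begin{equation}\label{eq:mode}
Q(m,g)=-Q(g,m)=0\qquad\text{for all }g\in Z.
\end{equation}

\begin{lemma}\label{lem:mode}
Some device has a nonzero mode.
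\end{lemma}

The proof uses Dehn's invariant for rectangles \cite{Dehn} and the correspondence between dissections and electrical networks \cite{BSST}.

\begin{proof}
Let $\mathbb F\subset\R$ be a number field containing the data of Lemma~\ref{lem:balance}. Take a basis $(\alpha_i)$ of $\mathbb F$ over $\mathbb Q$, and its dual basis $(\beta_i)$ for the trace form. For $a\in\mathbb F$,
\begin{equation}\label{eq:tensor}
\sum_ia\alpha_i\otimes\beta_i=\sum_i\alpha_i\otimes a\beta_i\quad\text{in }\mathbb F\otimes_{\mathbb Q}\mathbb F,
\end{equation}
because both sides equal $\sum_{i,j}\Tr(a\alpha_i\beta_j)\,\alpha_j\otimes\beta_i$. Also $\Tr(a\sum_i\alpha_i\beta_i)=\Tr a$ for all $a$, so $\sum_i\alpha_i\beta_i=1$.

We may assume that all $\alpha_i$ and $\beta_i$ are positive. Indeed, a change of basis $S$ replaces the real vectors $\alpha,\beta$ by $S\alpha,S^{-T}\beta$. Since $\alpha\cdot\beta=1$, some invertible real $S$ makes both of them positive multiples of $\one$. A nearby rational $S$ keeps them positive.

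For each pair $(l,i)$, take a rectangular sheet of width $\alpha_i$ and height $\beta_i$. Population $r$ measures widths on this sheet with the factor $|p_l^r|$ and heights with the factor $|q_l^r|$. It gives the sheet the sign of $p_l^rq_l^r$. By \eqref{eq:tensor} and \eqref{eq:balance},
\[
\sum_{l,i}\alpha_ip_l^r\otimes\beta_iq_l^r=\sum_i\alpha_i\otimes\Big(\beta_i\sum_lp_l^rq_l^r\Big)=0.
\]
So the positive and the negative sheets have the same sum of measured width${}\otimes{}$height.

Any finitely many positive elements of $\mathbb F$ are nonnegative integer combinations of positive, rationally independent elements $\omega_1,\omega_2,\dots$ of $\mathbb F$. To see this, note that they lie in an open half-space of $\mathbb F\otimes_{\mathbb Q}\R$. Enclose them in a rational simplicial cone whose generators lie in that half-space, and clear denominators.

Population $r$ can therefore cut its positive and negative sheets, along horizontal and vertical lines, into \emph{pieces} of measured sizes $\omega_a\times\omega_b$. The tensors $\omega_a\otimes\omega_b$ are independent. Hence the positive and negative pieces can be matched in pairs of equal measured size.

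Overlay the cuts of all populations. A resulting cell of width $\alpha$ and height $\beta$, on a sheet with index $l$, becomes a road $k$ with matrix $(\beta/\alpha)M_l$. Set $m_k=\alpha p_l$. The cost vector $\lambda_kM_lm_k$ of this road is then $\beta q_l$.

It remains to wire the graph of each population $r$. If $p_l^r=0$, omit the cells of the sheet. If $p_l^r\ne0=q_l^r$, make each cell a loop. For a matched pair of pieces of size $\omega_a\times\omega_b$, create two vertices $o,o'$. Turn each column of cells in either piece into a path between them. Orient the edges so that the signed flow $m^r$ moves from $o$ to $o'$ in the positive piece, and from $o'$ to $o$ in the negative piece.

Cells in a column have equal width, and both pieces carry the total flow $\omega_a$. So $m^r$ is a circulation. The signed cost of every column, traversed from $o$ to $o'$, is $\omega_b$. So the costs of $r$ are differences of vertex potentials, and they are orthogonal to all circulations. Thus $m$ is a nonzero mode.
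\end{proof}

Fix a device that has a nonzero mode $m$ and as few coordinates as possible. The mode involves at least two populations, since $Q(m,m)=0$ and the matrices have positive diagonals. Choose coordinates $\kappa$ and $\kappa'$ in its support that belong to different populations $r$ and $r'$. Normalize $m_\kappa=1$, and put $Z_0=\{g\in Z:g_\kappa=g_{\kappa'}=0\}$.

\begin{lemma}\label{lem:couple}
There is a constant $C$ such that every $h\in Z$ satisfies
\[
\Big|h_\kappa-\frac{h_{\kappa'}}{m_{\kappa'}}\Big|\le C\Big(\sqrt{Q(h,h)}+\max_{g\in Z_0,\ \|g\|_\infty\le1}|Q(g,h)|\Big).
\]
\end{lemma}

\begin{proof}
The expression in parentheses is a seminorm on a finite-dimensional space. It suffices to show that the left side vanishes on its kernel. This kernel contains $m$, so we may take $h$ in the kernel with $h_{\kappa'}=0$.

If $h_\kappa\ne0$, then $Z=Z_0+\operatorname{span}(m,h)$. The functional $Q(\cdot,h)$ vanishes on $Z_0$ and on $h$, and it vanishes on $m$ by \eqref{eq:mode}. So $h$ is a nonzero mode. It remains one when the coordinate $\kappa'$ is deleted, which contradicts minimality.
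\end{proof}

\subsection{Proof of Theorem~\ref{thm:dich}}

\begin{proof}[Proof of (a)]
By compactness, the valid weights form an open set. So there are a rational $w$ and an $\eta>0$ such that $w$ stays valid when its entries are multiplied by factors in $[1-\eta,1+\eta]$. By homogeneity, the corresponding weighted Jacobians are positive semidefinite on all of $\R_+^P$. Hence every $\diag(w)c_k$ is $\eta$-monotone. Weighting changes the gap by at most a constant factor, and Theorem~\ref{thm:time} applies.
\end{proof}

\begin{proof}[Proof of (b)]
\emph{Step 1: unit coefficients.} Make the system homogeneous by adding a variable fixed to $1$. Let $\ell=\lceil\log_2W\rceil$. For each variable $z=z^{(0)}$, add variables $z^{(1)},\dots,z^{(\ell)}\in[0,1]$ and equations $z^{(i-1)}-z^{(i)}-z^{(i)}=0$. Divide the original equations by $2^\ell$ and expand their coefficients in binary.

Every equation now reads $\sum\pm z_i=0$, and there are $N'=O(N\log W)$ occurrences of variables in total. A residual $\varepsilon_1$ in the new system gives $|z^{(i)}-2^{-i}z|\le\varepsilon_1$. It therefore gives a residual $O(N'W\varepsilon_1)$ in the original system.

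\emph{Step 2: wiring.} Take one copy of the device for each occurrence. In each copy, open the coordinates $\kappa$ and $\kappa'$ as follows. Detach the head of the edge from its vertex, call the new head the outlet, and call the old vertex the inlet.

For each variable $z_i$, join the openings $\kappa$ of its copies in a cycle, outlet to inlet, through one extra road of length zero. Bound the flow of $r$ on this road by the range of $z_i$, and call this flow $z_i$. For each equation, create two vertices in the graph of $r'$. Attach the openings $\kappa'$ of its occurrences between these vertices, in the direction given by their signs. Bound all device coordinates by $[-R,R]$, for an integer $R\ge\|m\|_\infty+1$.

Let $Y$ be the set of circulations that obey these bounds, and extend $Q$ by summing over the copies. Let $h\in Y$. In each closed copy, the flow of a population is conserved at all vertices but at most one, and hence at all of them. So $h$ restricts to an element of $Z$ on each copy. Conservation at the joints says that $h_\kappa=z_i$ in every copy of variable $i$, and that $\sum\pm h_{\kappa'}=0$ for every equation.

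A solution $z^*$ of the system gives $h^*\in Y$, equal to $z_i^*m$ on the copies of variable $i$. Suppose that $h\in Y$ satisfies
\begin{equation}\label{eq:lingap}
Q(h-y,h)\le\varepsilon_2\le1\qquad\text{for all }y\in Y.
\end{equation}
By \eqref{eq:mode}, $Q(h^*,h)=0$. Taking $y=h^*$ gives $Q(h,h)\le\varepsilon_2$, and each copy contributes a nonnegative term to this sum. Next take $y=h^*\pm g$, where $g\in Z_0$ lives on one copy and $\|g\|_\infty\le1$. This gives $|Q(g,h)|\le\varepsilon_2$. By Lemma~\ref{lem:couple}, $|z_i-h_{\kappa'}/m_{\kappa'}|\le2C\sqrt{\varepsilon_2}$ in every copy. Hence $z$ has residual $O(N'\sqrt{\varepsilon_2})$ in the system of Step 1.

\emph{Step 3: realization as a $\T$-instance.} Replace each road with matrix $\lambda(J+\mu I)$ by one with matrix $\lambda J$. For each population $s$ that uses it, add in series a road used only by $s$, with matrix $(\lambda\mu/J_{ss})J$ and the same bounds. This changes neither $Y$ nor $Q$. Each road $k$ now has a length $\lambda\ge0$, a type $\tau$ and a point $\xi\in\Sigma$, all taken from a fixed finite list.

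Let $\delta$ be a small power of two. Round $\lambda$ and $\xi$, with error $O(\delta)$, to multiples $\tilde\lambda\ge0$ and $\tilde\xi\ge\delta R\one$ of $\delta$. This takes time polynomial in $\log(1/\delta)$, as they are fixed algebraic numbers. Represent road $k$ by an edge $o_k\to o_k'$ between new vertices, open to all $P$ populations, with cost
\[
c_k(x_k)=C_0\one+\tilde\lambda\big(\tau(x_k)-\tau(\tilde\xi)\big).
\]
Here $C_0$ is a positive integer constant that makes every $b_k$ nonnegative.

Suppose that the graph of population $s$ contains $k$ as an edge $(v,v')$, with bounds $[\underline h,\overline h]$. Add two edges open only to $s$: an edge $v\to o_k$ of cost $0$, and an edge $v'\to o_k'$ of cost $C_0$. Add to the net inflows of $s$ the amounts
\[
-\delta\underline h\ \text{ at }v,\qquad\delta\overline h\ \text{ at }v',\qquad\tilde\xi_s+\delta\underline h\ \text{ at }o_k,\qquad-\tilde\xi_s-\delta\overline h\ \text{ at }o_k'.
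\]
Every other population $s$ simply sends $\tilde\xi_s$ from $o_k$ to $o_k'$. The resulting graph is acyclic and has $O(N')$ edges.

Its admissible flows correspond exactly to the points $h\in Y$. The edges $v\to o_k$, $o_k\to o_k'$ and $v'\to o_k'$ carry the flows
\[
\delta(h_k^s-\underline h),\qquad\tilde\xi_s+\delta h_k^s,\qquad\delta(\overline h-h_k^s).
\]
The terms $C_0$ cancel in the gap, and $c_k(x_k)-C_0\one=\delta\lambda\tau'(\xi)h_k+O(\delta^2)$. Divide each population's gap by $\delta^2$ and weight it by $w_s$. We find that a flow with gap $O(\delta^3)$ satisfies \eqref{eq:lingap} with $\varepsilon_2=O(N'\delta)$.

The residual in $Az=a$ is therefore $O(N'^{5/2}W\sqrt\delta)$. It is at most $\varepsilon$ for some $\delta=(\varepsilon/(NW))^{O(1)}$, and we take $\varepsilon'=\delta^3$.
\end{proof}

\begin{remark}
These instances prescribe outflows at some vertices. Part (b) also holds with nonnegative inflows and one common exit, as in \cite{Source}. Replace each prescribed outflow $q$ by a private edge to the exit. If its flow is $t$, give it the cost $\Gamma(t^j-q^j)$ plus a constant common to all such edges. Any type of degree $j$ provides this cost.

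Compare a flow $x$ with a flow $y$ that meets the outflows. We get $\langle c(x),x-y\rangle+\Gamma\sum|t-q|^{j+1}\le\Gap(x)$, where the first term runs over the old edges. So $x$ misses the outflows by at most any chosen power of $\delta$, for a suitable $\Gamma=\delta^{-O(1)}$. By flow decomposition, $x$ is correspondingly close to an admissible flow of the old instance with gap $O(\delta^3)$. Read $z$ from $x$ and clip it to $[0,1]$.
\end{remark}

\subsection{Merely Monotone Costs}

For monotone families, the obstruction in Theorem~\ref{thm:dich}(b) concerns high accuracy only.

\begin{theorem}\label{thm:approx}
Fix $\T$ and a rational $w>0$. Suppose that each $\tau\in\T$ is nonnegative on $\R_+^P$ and that $\diag(w)\tau$ is monotone there. For every $\T$-instance with $b_k\ge0$ and all $0<\alpha,\varepsilon<1$, one can compute $x\in\A$ with
\[
\langle c(x),x\rangle\le(1+\alpha)\min_{y\in\A}\langle c(x),y\rangle+\varepsilon
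\]
in time $\alpha^{-O(1)}n^{1+o(1)}\log^{O(1)}(U/\varepsilon)$. The constants depend on $\T$ and $w$.
\end{theorem}

\begin{proof}
For a type $\tau$ of degree $j$, let $\sigma_r(x)=x_r^j+\beta x_r(\one\cdot x)^{j-1}$. At $\xi\in\Sigma$,
\[
v^T\sigma'(\xi)v=j\sum_r\xi_r^{j-1}v_r^2+\beta\big(|v|^2+(j-1)(\xi\cdot v)(\one\cdot v)\big).
\]
Wherever the first sum vanishes, $\xi\cdot v=0$. By compactness, the form is uniformly positive definite for a small rational $\beta>0$.

On $\R_+^P$, we have $\partial_r\tau_r\ge a(\one\cdot x)^{j-1}$ for some $a>0$. Integrating and using $\tau\ge0$ gives $\tau_r(x)\ge2^{-j}a\,x_r(\one\cdot x)^{j-1}$. So there is a power of two $\alpha'=\Omega(\alpha)$ for which $\hat\tau=\tau+\alpha'\diag(w)^{-1}\sigma$ satisfies $\tau\le\hat\tau\le(1+\alpha)\tau$.

On $\Sigma$, the Jacobian of $\diag(w)\hat\tau$ is bounded, and its symmetric part is at least $\Omega(\alpha)I$. By homogeneity, this map is $\eta$-monotone with $\eta=\Omega(\alpha)$. Apply Theorem~\ref{thm:time} to obtain a flow $x$ with gap at most $\varepsilon$ for the modified costs $\hat c$. For every $y\in\A$,
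\[
\langle c(x),x\rangle\le\langle\hat c(x),x\rangle\le\langle\hat c(x),y\rangle+\varepsilon\le(1+\alpha)\langle c(x),y\rangle+\varepsilon.\qedhere
\]
\end{proof}

\section{Applications}\label{sec:apps}

We apply the results to three scenarios. The first two use cost laws from \cite{Source}, now on arbitrary networks. The third concerns competing fleets.

\subsection{Scenario 1}

Two populations both pay for the total flow, so $\tau(x)=(x_1+x_2,\,x_1+x_2)$. This type is monotone but singular, so it is not definite. High accuracy is as hard as linear programming, in agreement with \cite{DKZ}. Theorem~\ref{thm:approx} gives any fixed relative accuracy in almost-linear time. Both conclusions also hold for the quartic Bureau of Public Roads law applied to a weighted total flow.

\subsection{Scenario 2}

Cars and trucks pay $\tau_r(x)=\frac12(x_1+2x_2)+\frac12x_r$. The symmetric part of the Jacobian is $\left(\begin{smallmatrix}1&3/4\\3/4&3/2\end{smallmatrix}\right)$, which is positive definite. For arbitrary lengths and free-flow costs, an equilibrium can therefore be computed to high accuracy in almost-linear time.

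Definiteness must be checked for the family as a whole. The linear type $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ is definite exactly for weights $w_2>w_1$, and its transpose exactly for $w_2<w_1$. Each type alone is solved in almost-linear time. Networks that mix the two are still monotone, but they encode linear programming.

\subsection{Routing Competing Fleets}

Let $P\ge2$ fleet operators each minimize their own total delay. The delay on an edge is a polynomial in the total flow $s=\one\cdot x$, with nonnegative coefficients and degree at most $d$. Nash equilibria are Wardrop equilibria for the marginal costs, whose types are
\[
\tau_r(x)=s^j+jx_rs^{j-1},\qquad j=1,\dots,d.
\]
Monotonicity in these games is studied in \cite{Altman,Harks}. We include the short calculation that we need.

On $\Sigma$, the Jacobian is $j(I+a\one^T)$ with $a=\one+(j-1)\xi$. The valid weights form a convex set that is invariant under permutations, so it suffices to test $w=\one$. The Jacobian is affine in $\xi$, so it suffices to test $\xi=e_1$. The least eigenvalue of the symmetric part of $a\one^T$ is $\frac12(a\cdot\one-|a|\sqrt P)$. Hence the type is definite exactly when $(P+j+1)^2>P(P-1+j^2)$, that is, when $(P-1)j<3P+1$.

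For fixed $P$ and $d$, Theorem~\ref{thm:dich} thus gives an almost-linear solver if $(P-1)d<3P+1$, and hardness otherwise. Cubic delays are fast for any fixed number of fleets. Quartic delays are fast for up to four fleets, and encode linear programming for five or more.

\section{Conclusion}\label{sec:concl}

For polynomial costs of fixed degree, a fixed number of populations and a fixed margin of monotonicity, a multi-population Wardrop equilibrium can be approximated with polylogarithmically many minimum-cost flows. For finite families of homogeneous road types with positive own slopes, the hypothesis cannot be weakened beyond population weights without giving an almost-linear algorithm for sparse linear programming. This is a reduction, not an unconditional lower bound.

The factor $(2P/\eta)^{O(d^2)}$ is large, and we make no claim about practical performance. It remains open whether this factor can be made polynomial in $d$, and whether the classification extends to road types that are not homogeneous.

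\end{document}
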